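\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Us}{\mathcal{U}}

\title{\bf Adversarial Linear-Quadratic Mean-Field Games over Multigraphs:\\ A Short Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Zaman, Bhatt and Ba\c{s}ar on linear-quadratic mean-field games with local and global consensus costs and an adversary. Under their concavity condition, the game has exactly one open-loop mean-field equilibrium. Its policies are linear, its global mean field has deterministic linear dynamics, and its local mean field has linear Gaussian dynamics. Some coefficients in the original statement are incorrect, as a one-step example shows, and we prove the result with these corrected. The proof writes the average cost as a constant plus a quadratic form in the departures from an explicit feedback law. Existence and uniqueness both follow from this identity, with no maximum principle, forward-backward system or state augmentation.
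\end{abstract}

\section{Introduction}

Mean-field games (MFGs) describe large populations in which each agent responds to aggregates of the other agents \cite{HMC,LL}. Zaman, Bhatt and Ba\c{s}ar \cite{ZBB} introduced a linear-quadratic (LQ) MFG with two such aggregates. Each agent tracks a global mean field (MF), which is the average state of the population, and a local MF, which is the average state of its own finite neighborhood. An adversary applies a common input to all agents in order to raise their average cost.

The main result of \cite{ZBB} is that, under a concavity condition, this game has a unique mean-field equilibrium (MFE), which is linear and is computed from Riccati equations. It consists of Theorems 3 and 4 of that paper and the agent policy that follows them. The derivation develops a stochastic maximum principle for the agent and another for the adversary, and passes to the limit in the adversary's co-states. It then solves two forward-backward systems by an affine ansatz, and finally solves a regulator problem of three times the state dimension. We replace all of these steps by one completion of the square.

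\subsection{Motivating example}\label{sec:example}
In the notation of Section~\ref{sec:form}, take a scalar game with
\[
T=1,\qquad A=B=C=R_0=Q_0=Q_1=1,\qquad S_0=2,\qquad \bar Q_t=\tilde Q_t=0,
\]
with initial mean $\mu_0\ne0$ and positive variances. The best response of agent $j$ is $U^j_0=-(Z^j_0+V_0)/2$, and that of the adversary satisfies $2V_0=\bar Z_1$. Hence, with $\tilde W_0$ the average noise in the neighborhood,
\begin{equation}\label{eq:example}
V_0=\tfrac13\mu_0,\qquad \bar Z_1=\tfrac23\bar Z_0,\qquad Y_1-\bar Z_1=\tfrac12(Y_0-\bar Z_0)+\tilde W_0 .
\end{equation}
The adversary changes the gain of the global MF $\bar Z$ from $1/2$ to $2/3$, but has no effect on the fluctuation of the local MF $Y$ around it. This suggests the coordinates $\bar Z$, $Y-\bar Z$ and $Z^j-Y$. In these coordinates the general game decouples as well.

\subsection{Main results \& organization}
We use the hypothesis of \cite{ZBB}, condition \eqref{eq:cond} below, and the open-loop notion of equilibrium used in its proofs.
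\begin{enumerate}
\item We prove that there is exactly one MFE and give its policies (Theorem~\ref{thm:main}). Uniqueness holds among all square-integrable policies, which may be nonlinear, history dependent, and different within a neighborhood. We also prove that the matrix inverses in the Riccati equations exist, a point not addressed in \cite{ZBB}.
\item We read off the dynamics of the global and local MFs (Theorem~\ref{thm:mf}). The global dynamics are exactly those of \cite{ZBB}. The formulas printed there for the two policies and the local MF contradict \eqref{eq:example}, so they cannot be proved as written. Remark~\ref{rem:corr} lists the corrections.
\end{enumerate}

\subsection{Related literature}
We know of no proof of this result other than the derivation in \cite{ZBB}, but our tools have a long history. Separating a mean from the deviations around it is standard in LQ mean-field control and teams \cite{ELN,AM}. Duncan and Tembine \cite{DT} solve mean-field-type games by completing the square. The work closest in method is that of Baharloo, Arabneydi and Aghdam \cite{BAA}, who find the feedback saddle point of a minimax mean-field team from a two-level splitting and the Isaacs equation. Condition \eqref{eq:cond}, the Riccati equation for the global MF, and the substance of Lemma~\ref{lem:square} belong to the classical theory of zero-sum LQ games \cite{BO,BB}.

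The idea that an MFG can be the first-order condition of a single functional goes back to Lasry and Lions \cite{LL}. H\"ofer and Soner \cite{HS} give a general treatment, including the variance as the potential of a consensus cost. Stationarity under information constraints comes from Radner's team theory \cite{Rad}, and our uniqueness step is a one-stage form of the usual monotonicity argument for concave games \cite{Ros}. Our contribution is to combine these ideas into a short proof for this game. No result from these papers or from \cite{ZBB} is assumed.

Section~\ref{sec:form} recalls the model, Section~\ref{sec:mfe} states the results, and Section~\ref{sec:conc} concludes. The appendix contains the proofs.

\section{Problem Formulation}\label{sec:form}

We recall the finite game of \cite{ZBB} and then its mean-field limit. For a symmetric matrix $M$ we write $\|x\|_M^2=x^\top Mx$. Random variables that agree almost surely are identified.

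\subsection{Adversarial LQ game over multigraphs}
The global graph joins all $N$ agents, and the local graph partitions them into neighborhoods. Agent $j$ has control $U^j_t$ and state
\begin{equation}\label{eq:dyn}
Z^j_{t+1}=AZ^j_t+BU^j_t+CV_t+W^j_t,\qquad 0\le t<T,
\end{equation}
where $V_t$ is the adversary's control. The initial states are Gaussian with mean $\mu_0$ and covariance $\Sigma_0$, the noises are centered Gaussian with covariance $\Sigma_w$, and all of these variables are independent. Given reference processes $m$ and $y$, the cost of agent $j$ is
\begin{align*}
J^j(U^j,V;m,y)={}&\EE\sum_{t=0}^{T}\Big(\|Z^j_t\|^2_{Q_t}+\|Z^j_t-m_t\|^2_{\bar Q_t}+\|Z^j_t-y_t\|^2_{\tilde Q_t}\Big)\\
&+\EE\sum_{t=0}^{T-1}\Big(\|U^j_t\|^2_{R_t}-\|V_t\|^2_{S_t}\Big),
\end{align*}
with symmetric weights $Q_t,\bar Q_t,\tilde Q_t\ge0$ and $R_t,S_t>0$. In the finite game, $m$ is the average state of the population and $y$ is the average state of the neighborhood containing $j$. The adversary maximizes the average of the agents' costs.

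\subsection{Adversarial MFG over multigraphs}
In the limit $N\to\infty$, the sequence $V$ is deterministic and the population consists of independent copies of a generic neighborhood $\{1,\dots,n\}$, where $n\ge1$ is arbitrary. Let $\Fs_t$ be generated by the initial states of this neighborhood and its noises before time $t$. A \emph{profile} $(U,V)$ consists of square-integrable $(\Fs_t)$-adapted controls $U=(U^1,\dots,U^n)$ and a deterministic $V$. It generates the local and global MFs
\begin{equation}\label{eq:mf}
Y_t=\frac1n\sum_{j=1}^nZ^j_t,\qquad \bar Z_t=\EE Y_t .
\end{equation}
The population average converges to $\bar Z_t$ in $L^2$, so the adversary's payoff converges to
\[
\Phi(U,V)=\frac1n\sum_{j=1}^nJ^j(U^j,V;\bar Z,Y),\qquad\text{with $\bar Z,Y$ generated by $(U,V)$.}
\]

\begin{assumption}[Homogeneous mixing \cite{ZBB}]
Each agent regards $Y$, with its mean $\bar Z$, as exogenous. Both are held fixed when that agent deviates.
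\end{assumption}

At time $t$, agent $j$ knows the history of $Z^j$ and $Y$. By \eqref{eq:dyn} and induction on $t$, whatever policy it uses, this history generates
\[
\Gs^j_t=\sigma(Z^j_0,W^j_0,\dots,W^j_{t-1},Y_0,\dots,Y_t)\subseteq\Fs_t .
\]
Its policies of finite cost therefore correspond to the linear space $\Us^j(Y)$ of square-integrable $(\Gs^j_t)$-adapted controls. We call a profile \emph{admissible} if $U^j\in\Us^j(Y)$ for all $j$, where $Y$ is the local MF that it generates.

\begin{definition}\label{def:mfe}
An admissible profile $(U,V)$, together with its MFs \eqref{eq:mf}, is an MFE if
\begin{enumerate}
\item[(i)] each $U^j$ minimizes $J^j(\,\cdot\,,V;\bar Z,Y)$ over $\Us^j(Y)$, and
\item[(ii)] $V$ maximizes $\Phi(U,\,\cdot\,)$ over deterministic sequences.
\end{enumerate}
\end{definition}

Items (i) and (ii) are the optimality conditions of \cite[Definition 2]{ZBB}, and \eqref{eq:mf} is its consistency condition. The equilibrium is open-loop in the sense that (ii) holds the agents' control processes fixed, as does the proof of \cite[Theorem 2]{ZBB}. Remark~\ref{rem:feedback} discusses agents who react to the adversary's deviation.

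\section{MFE Characterization}\label{sec:mfe}

The hypothesis of \cite{ZBB} is that
\begin{equation}\label{eq:cond}
S_t-C^\top\hat P_{t+1}C>0,\qquad 0\le t<T,
\end{equation}
where $\hat P_T=Q_T$ and
\[
\hat P_t=Q_t+A^\top\hat P_{t+1}A+A^\top\hat P_{t+1}C(S_t-C^\top\hat P_{t+1}C)^{-1}C^\top\hat P_{t+1}A .
\]
Under \eqref{eq:cond}, maximizing a concave quadratic in $v$ shows that this recursion means
\begin{equation}\label{eq:hat}
\|x\|^2_{\hat P_t}=\|x\|^2_{Q_t}+\max_v\Big(\|Ax+Cv\|^2_{\hat P_{t+1}}-\|v\|^2_{S_t}\Big).
\end{equation}

\subsection{Equilibrium control policies}
We attach the indices $k=0,1,2$ to the coordinates $\bar Z$, $Y-\bar Z$ and $Z^j-Y$. Their state weights and adversarial input matrices are
\[
Q^0_t=Q_t,\quad Q^1_t=Q_t+\bar Q_t,\quad Q^2_t=Q_t+\bar Q_t+\tilde Q_t,\qquad C_0=C,\quad C_1=C_2=0 .
\]
All three use the same Riccati recursion, started from $P^k_T=Q^k_T$:
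\begin{equation}\label{eq:ric}
\begin{gathered}
E^k_t=I+(BR_t^{-1}B^\top-C_kS_t^{-1}C_k^\top)P^k_{t+1},\\
F^k_t=(E^k_t)^{-1}A,\qquad P^k_t=Q^k_t+A^\top P^k_{t+1}F^k_t .
\end{gathered}
\end{equation}
The gains are $K^k_t=-R_t^{-1}B^\top P^k_{t+1}F^k_t$ and $L_t=S_t^{-1}C^\top P^0_{t+1}F^0_t$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}. Then every $E^k_t$ is invertible, and the game has exactly one MFE. It is generated by the policies
\begin{equation}\label{eq:policy}
U^j_t=K^0_t\bar Z_t+K^1_t(Y_t-\bar Z_t)+K^2_t(Z^j_t-Y_t),\qquad V_t=L_t\bar Z_t .
\end{equation}
At this MFE, the optimizers in (i) and (ii) are unique.
\end{theorem}

The agent's policy is thus Markov and linear in its own state and the two MFs, while the adversary uses only the global MF. None of the gains depends on $n$.

\subsection{Equilibrium MF analysis}

\begin{theorem}\label{thm:mf}
Assume \eqref{eq:cond}, and put $\tilde W_t=\frac1n\sum_jW^j_t$. At the MFE, $\bar Z_0=\mu_0$ and
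\begin{align*}
\bar Z_{t+1}&=F^0_t\bar Z_t,\\
Y_{t+1}&=F^1_tY_t+(F^0_t-F^1_t)\bar Z_t+\tilde W_t,\\
Z^j_{t+1}-Y_{t+1}&=F^2_t(Z^j_t-Y_t)+W^j_t-\tilde W_t .
\end{align*}
\end{theorem}

The global MF and the adversary's control can therefore be computed in advance. The local MF is a Gaussian process driven by the global MF and by the neighborhood's noise.

\begin{remark}[Corrections to \cite{ZBB}]\label{rem:corr}
Our $P^0_t,E^0_t,F^0_t$ are the matrices $\bar P_t,E_t,\bar F_t$ of \cite[Theorem 3]{ZBB}. Three other formulas fail in the example of Section~\ref{sec:example}, which satisfies \eqref{eq:cond}.
\begin{enumerate}
\item The adversary's gain in \cite[Theorem 3]{ZBB} has $\bar P_t$ in place of $\bar P_{t+1}$. It gives $V_0=5\mu_0/9$ instead of $\mu_0/3$.
\item In \cite[Theorem 4]{ZBB}, both $Y_0$ and $\tilde W_0$ receive the coefficient $2/3$, instead of $1/2$ and $1$. The derivation there lets the deterministic $V_t$ depend on the neighborhood's co-state, and lets $U_t$ depend on $W_t$.
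\item The augmented system used there for the agent's policy omits the input $CV_t$. It gives $U^j_0=-Z^j_0/2$ instead of $-Z^j_0/2-\mu_0/6$.
\end{enumerate}
\end{remark}

\begin{remark}[Co-states]
The equilibrium co-states of \cite[Theorems 1 and 2]{ZBB} are not needed, but they are easy to recover. Put $\zeta_t=P^0_t\bar Z_t+P^1_t(Y_t-\bar Z_t)+P^2_t(Z^j_t-Y_t)$. Theorem~\ref{thm:mf}, \eqref{eq:ric} and \eqref{eq:policy} give
\[
\zeta_t=A^\top\EE[\zeta_{t+1}\mid\Gs^j_t]+Q^2_tZ^j_t-\bar Q_t\bar Z_t-\tilde Q_tY_t,\qquad
U^j_t=-R_t^{-1}B^\top\EE[\zeta_{t+1}\mid\Gs^j_t].
\]
The last conditional expectation is missing from the statement in \cite{ZBB}. The adversary's co-state is $-\EE\zeta_t=-P^0_t\bar Z_t$.
\end{remark}

\begin{remark}[Reacting agents]\label{rem:feedback}
Suppose that the adversary deviates and the agents keep applying \eqref{eq:policy} to the actual states and MFs. Then $a_t=0$ for all $t$ in identity \eqref{eq:key} below, so $\Phi\le c$ by \eqref{eq:signs}, and the equilibrium $V$ remains optimal.

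This can fail if the agents use their actual states but the precomputed $\bar Z$. Take $T=2$, $A=B=C=R_t=\bar Q_2=1$, $S_t=1/8$, $\mu_0=0$, and all other state weights zero. Then \eqref{eq:cond} holds, and the equilibrium has $\bar Z=0$, $V=0$ and $U^j_1=-Z^j_1/2$. Against this rule, the deviation $V=(v,0)$ gains $v^2/4-v^2/8$. So the original theorem cannot be read in that way.
\end{remark}

\section{Conclusion}\label{sec:conc}
Under condition \eqref{eq:cond}, the open-loop equilibria of the adversarial MFG are the admissible stationary points of the average cost. This cost splits into one deterministic zero-sum game and two regulator problems, and completing the square shows that there is exactly one such point. As in \cite{ZBB}, the agents treat the local MF as exogenous. We have not studied how well the MFE approximates a Nash equilibrium of the finite game, where each agent has weight $1/n$ in its own local MF.

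\section*{Appendix}

We first complete the square for a single stage. The lemma holds for any matrix $C$, including $C=0$.

\begin{lemma}\label{lem:square}
Let $P\ge0$, $R>0$ and $S-C^\top PC>0$. Then $E=I+(BR^{-1}B^\top-CS^{-1}C^\top)P$ is invertible. Put $F=E^{-1}A$, $K=-R^{-1}B^\top PF$, $L=S^{-1}C^\top PF$, and
\[
f(x,u,v)=\|u\|_R^2-\|v\|_S^2+\|Ax+Bu+Cv\|_P^2 .
\]
Then $A+BK+CL=F$, the matrix $A^\top PF$ is symmetric, and
\begin{gather}
f(x,u,v)=\|x\|^2_{A^\top PF}+f(0,u-Kx,v-Lx),\label{eq:square}\\
0\le\|x\|^2_{A^\top PF}\le\max_vf(x,0,v).\label{eq:bounds}
\end{gather}
\end{lemma}

\begin{proof}
Suppose $Ey=0$, and set $u=-R^{-1}B^\top Py$ and $v=S^{-1}C^\top Py$. Then $y=Bu+Cv$, and
\[
\|u\|_R^2+\|v\|_S^2=(Cv-Bu)^\top Py=\|Cv\|_P^2-\|Bu\|_P^2 .
\]
The hypotheses force $u=0$ and $v=0$, so $y=0$. Thus $E$ is invertible, and $EF=A$ reads $F-BK-CL=A$.

Now substitute $u=Kx+a$ and $v=Lx+b$ in $f$, so that $Ax+Bu+Cv=Fx+Ba+Cb$. The terms mixing $x$ with $(a,b)$ vanish, because $RK=-B^\top PF$ and $SL=C^\top PF$. The term in $x$ alone has the symmetric matrix
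\[
K^\top RK-L^\top SL+F^\top PF=(F-BK-CL)^\top PF=A^\top PF .
\]
This proves \eqref{eq:square}. Since $f(0,0,b)\le0\le f(0,a,0)$, it follows that $0\le f(x,Kx,0)\le\|x\|^2_{A^\top PF}\le f(x,0,Lx)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $0\le P^0_{t+1}\le\hat P_{t+1}$, then Lemma~\ref{lem:square} applies to $P^0_{t+1}$ by \eqref{eq:cond}, and \eqref{eq:bounds} and \eqref{eq:hat} give $0\le P^0_t\le\hat P_t$. For $k=1,2$, the lemma with $C=0$ shows that $P^k_{t+1}\ge0$ implies $P^k_t\ge0$. By backward induction, every $E^k_t$ is invertible, $P^k_t\ge0$, and $S_t-C^\top P^0_{t+1}C>0$.

\medskip\noindent\emph{Step 1: An identity for $\Phi$.}
For a tuple $X=(X^1,\dots,X^n)$ of square-integrable random vectors, put $[X]_M=\frac1n\sum_j\EE\|X^j\|_M^2$. We identify a single vector with the tuple that repeats it. Split $X$ into the three parts
\[
X^{(0)}=\frac1n\sum_j\EE X^j,\qquad X^{(1)}=\frac1n\sum_jX^j-X^{(0)},\qquad X^{(2)}=X-\frac1n\sum_jX^j .
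\]
The entries of $X^{(2)}$ sum to zero, so for every form $[\,\cdot\,]_M$ it is orthogonal to all tuples with equal entries. Similarly $X^{(1)}$ is centered, so it is orthogonal to all deterministic vectors. Hence $[X]_M=\sum_k[X^{(k)}]_M$.

Fix any profile, admissible or not. The parts of $Z_t$ are $\bar Z_t$, $Y_t-\bar Z_t$ and $Z_t-Y_t$, and those of $V_t$ are $V_t$, $0$ and $0$. Therefore
\begin{gather}
\Phi=\sum_{k=0}^2\bigg(\sum_{t\le T}[Z^{(k)}_t]_{Q^k_t}+\sum_{t<T}\Big([U^{(k)}_t]_{R_t}-[V^{(k)}_t]_{S_t}\Big)\bigg),\label{eq:split}\\
Z^{(k)}_{t+1}=AZ^{(k)}_t+BU^{(k)}_t+C_kV^{(k)}_t+W^{(k)}_t .\label{eq:parts}
\end{gather}
Define the \emph{residuals} of the profile as its departures from \eqref{eq:policy}:
\[
a_t=U_t-\sum_kK^k_tZ^{(k)}_t,\qquad b_t=V_t-L_t\bar Z_t .
\]
They are affine functions of $(U,V)$, and $a^{(k)}_t=U^{(k)}_t-K^k_tZ^{(k)}_t$. The noise in \eqref{eq:parts} is centered and independent of $\Fs_t$, while the other terms on the right are $\Fs_t$-measurable. So \eqref{eq:square} and \eqref{eq:ric} give
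\begin{align*}
[Z^{(k)}_t]_{Q^k_t}+[U^{(k)}_t]_{R_t}-[V^{(k)}_t]_{S_t}
={}&[Z^{(k)}_t]_{P^k_t}-[Z^{(k)}_{t+1}]_{P^k_{t+1}}+[W^{(k)}_t]_{P^k_{t+1}}\\
&+[a^{(k)}_t]_{R_t}-[b^{(k)}_t]_{S_t}+[Ba^{(k)}_t+C_kb_t]_{P^k_{t+1}} .
\end{align*}
Insert this in \eqref{eq:split}. The state terms telescope, leaving
\begin{equation}\label{eq:key}
\Phi(U,V)=c+\sum_{t<T}q_t(a_t,b_t),\qquad
q_t(a,b)=[a]_{R_t}-\|b\|^2_{S_t}+\sum_k[Ba^{(k)}+C_kb]_{P^k_{t+1}},
\end{equation}
where $c=\sum_k\big([Z^{(k)}_0]_{P^k_0}+\sum_{t<T}[W^{(k)}_t]_{P^k_{t+1}}\big)$ does not depend on the profile. By the first paragraph of the proof, the quadratic forms $q_t$ satisfy
\begin{equation}\label{eq:signs}
q_t(a,0)>0\ \text{ for }a\ne0,\qquad q_t(0,b)<0\ \text{ for }b\ne0 .
\end{equation}

\medskip\noindent\emph{Step 2: Equilibria are the stationary points of $\Phi$.}
Fix an admissible profile $(U,V)$ with MFs $\bar Z,Y$. Call it \emph{stationary} if the derivative of $\Phi$ vanishes in every direction $(\delta U,\delta V)$ with $\delta U^j\in\Us^j(Y)$ and $\delta V$ deterministic.

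Let $U'=U+\epsilon\,\delta U$, and let $\bar Z',Y'$ be the MFs of $(U',V)$. The orthogonality in Step 1 gives
\[
\frac1n\sum_jJ^j(U'^j,V;\bar Z,Y)=\Phi(U',V)+\sum_{t\le T}\Big([\bar Z'_t-\bar Z_t]_{\bar Q_t}+[Y'_t-Y_t]_{\tilde Q_t}\Big).
\]
The last sum is $O(\epsilon^2)$. On the left, the $j$th term is a strictly convex quadratic function of $U'^j$ alone. So (i) holds if and only if the derivative of $\Phi$ vanishes in all directions $(\delta U,0)$.

A change $\delta V$ shifts every state and both MFs by the same vector $x_t$, where $x_0=0$ and $x_{t+1}=Ax_t+C\delta V_t$. The consensus terms are unaffected, so the second-order part of the change in $\Phi$ is
\[
\sum_{t\le T}\|x_t\|^2_{Q_t}-\sum_{t<T}\|\delta V_t\|^2_{S_t}
=\sum_{t<T}\Big(\|x_t\|^2_{Q_t}+\|x_{t+1}\|^2_{\hat P_{t+1}}-\|\delta V_t\|^2_{S_t}-\|x_t\|^2_{\hat P_t}\Big).
\]
Each summand on the right is nonpositive by \eqref{eq:hat}. At the first $t$ with $\delta V_t\neq0$ we have $x_t=0$, and that summand is negative by \eqref{eq:cond}. Thus $\Phi(U,\cdot)$ is strictly concave, and (ii) holds if and only if the derivative vanishes in all directions $(0,\delta V)$. An admissible profile is therefore an MFE exactly when it is stationary, and the optimizers in (i) and (ii) are then unique.

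\medskip\noindent\emph{Step 3: Existence and uniqueness.}
Running \eqref{eq:dyn}, \eqref{eq:mf} and \eqref{eq:policy} forward in time produces exactly one profile with all residuals zero. It is admissible, since $U^j_t$ is an affine function of $(Z^j_t,Y_t)$. It is stationary, since by \eqref{eq:key} a perturbation of size $\epsilon$ changes $\Phi$ by $O(\epsilon^2)$. Hence it is an MFE.

Any other admissible profile has a last time $t$ with $(a_t,b_t)\ne(0,0)$. Add $\epsilon(a_t,-b_t)$ to $(U_t,V_t)$, and keep the control processes at all other times fixed. This direction is allowed, because $a^j_t$ is $\Gs^j_t$-measurable and $b_t$ is deterministic. Earlier residuals do not change. Later residuals were zero, so they contribute $O(\epsilon^2)$ to \eqref{eq:key}. The term at time $t$ becomes $q_t\big((1+\epsilon)a_t,(1-\epsilon)b_t\big)$, whose mixed part carries the factor $1-\epsilon^2$. By \eqref{eq:signs},
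\[
\frac{d\Phi}{d\epsilon}\Big|_{\epsilon=0}=2q_t(a_t,0)-2q_t(0,b_t)>0 .
\]
This profile is not stationary, so it is not an MFE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
At the MFE, $U^{(k)}_t=K^k_tZ^{(k)}_t$ and $V_t=L_tZ^{(0)}_t$. By the relation $A+BK+CL=F$ of Lemma~\ref{lem:square}, equation \eqref{eq:parts} becomes $Z^{(k)}_{t+1}=F^k_tZ^{(k)}_t+W^{(k)}_t$. The parts of $W_t$ are $0$, $\tilde W_t$ and $W_t-\tilde W_t$. The cases $k=0$ and $k=2$ are the first and third assertions, and the sum of the cases $k=0$ and $k=1$ is the second.
\end{proof}

\end{document}
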